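\documentclass[conference,letterpaper,10pt]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\def\F{\mathbb{F}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}

\title{Beyond the Grey-Rankin Bound for\\ Linear Almost-Balanced Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A binary code of length $n$ is almost-balanced if all its distances lie in
$[d,n-d]$. Guruswami and Riazanov proved that for even $n,d$ with
$d\ge (n-\sqrt n)/2+1$, Delsarte's LP gives exactly the Grey-Rankin bound for
such codes. We show that \emph{linear} codes obey a stronger bound, which
depends on the low binary digits of $n-2d$, once $n-2d$ is large.

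As a consequence, for almost all $n$, a linear almost-balanced code with
$d\ge (n-\sqrt n)/2-(\log n)^{1/11}$ has at most $n^{3/2}/(\log n)^{1/11}$
codewords. For almost all even $n$, the LP optimum therefore exceeds the size of
the best linear code by an unbounded factor at the smallest distance covered by
Guruswami and Riazanov, and by a factor $\omega(\sqrt n)$ a constant number of
steps below it. We also prove the bound $6n^{7/4}$ for linear almost-balanced
codes of every length $n$ with $d\ge(n-\sqrt n)/2$.
\end{abstract}

\section{Introduction}

A code $C\subseteq\F_2^n$ is \emph{almost-balanced} with distance $d$, where
$1\le d\le n/2$, if any two of its words differ in at least $d$ and at most
$n-d$ positions. Write $B(n,d)$ for the largest size of such a code, and
$L(n,d)$ for the largest size of a linear one. The linear case is the one needed
in pseudorandomness: the columns of a generator matrix form an
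$\epsilon$-biased set of size $n$ with $\epsilon=1-2d/n$, and every such set
arises this way~\cite{NN}. Throughout, we put
\[ \Delta=n-2d, \]
and logarithms are to base $2$.

For $\Delta<\sqrt n$, the Grey-Rankin bound~\cite{Grey,Rankin} states that
\begin{equation}\label{eq:GR}
B(n,d)\le\frac{4d(n-d)}{n-\Delta^2}.
\end{equation}
Let $B_{LP}(n,d)\ge B(n,d)$ be the optimum of Delsarte's linear
program~\cite{Delsarte} for almost-balanced codes. Guruswami and
Riazanov~\cite[Theorem~1]{GR} showed that $B_{LP}(n,d)$ equals the right side
of~\eqref{eq:GR} whenever $n,d$ are even and
$\frac{n-\sqrt n}{2}+1\le d\le \frac n2$. At the lower end of this range the
optimum has order $n^{3/2}$. Two classical families lie just outside it, at
$n=4^m$ and $\Delta=\sqrt n$. Half of the nonlinear Kerdock code gives
$B(n,d)\ge n^2/2$~\cite{MS}, and the small Kasami code, extended by a zero
coordinate, gives $L(n,d)\ge n^{3/2}$~\cite{Kasami}.

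We ask whether linear codes can reach the LP optimum near the threshold
$\Delta=\sqrt n$ when the length is arbitrary. There are three results.

\begin{enumerate}
\item For linear codes and large $\Delta$, the denominator in~\eqref{eq:GR} can
be increased by $\Delta\cdot(\Delta\bmod q)$, for any power of two
$q\le(\log\Delta)^{1/10}$ (Theorem~\ref{thm:main}). The new bound holds whenever
the new denominator is positive, even if $\Delta>\sqrt n$.

\item For all $n$ outside a set of density zero,
$L(n,d)\le n^{3/2}/(\log n)^{1/11}$ as long as
$d\ge\frac{n-\sqrt n}{2}-(\log n)^{1/11}$ (Theorem~\ref{thm:most}). The Kasami
codes show that some lengths must be excluded. For almost all even $n$, it
follows that $B_{LP}/L$ is $\Omega((\log n)^{1/11})$ at the smallest distance
covered by~\cite{GR}, and $\Omega(\sqrt n(\log n)^{1/11})$ at a distance smaller
by at most $4$ (Corollary~\ref{cor:gap}).

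\item For every $n$ and every $d\ge\frac{n-\sqrt n}{2}$ we have
$L(n,d)\le 6n^{7/4}$ (Theorem~\ref{thm:all}). This improves on~\eqref{eq:GR}
when $n-\Delta^2$ is below about $n^{1/4}/6$, and the Kerdock codes show that it
fails without linearity.
\end{enumerate}

The closest earlier result is due to McGuire~\cite{McGuire}, who described the
codes attaining~\eqref{eq:GR} and determined the parameters of the linear ones.
That analysis needs exact equality, which leaves only the distances $d$ and
$n-d$. Here the code may be smaller than the bound by an unbounded factor and
may have many distinct weights. Nyberg's theorem on vectorial bent
functions~\cite{Nyberg} gives the bound $n^{3/2}$ for the special linear codes
formed by linear and bent functions; a recent quantitative use of her parity
argument appears in~\cite{BK}. For $\Delta$ of order $\sqrt n$, we know of no
published bound on $L(n,d)$ that gains more than a constant factor over the LP.
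Recent work on the exponential rate of Delsarte's LP~\cite{Salmon}, and on LP
hierarchies that use linearity~\cite{CJJ,LL}, is directed at a fixed relative
distance below $1/2$.

Our main tool is Proposition~\ref{prop:structure}. It says that if the weights
of a linear code cluster around two values, then they are constant modulo a
prescribed power of two on an affine subspace of small codimension. The
principle that extremal linear codes have divisible weights, and the study of
divisibility through iterated differences, go back to
Ward~\cite{Ward90,Ward98}. The sources of the other ingredients are given where
they are used.

\section{Characters and the Grey-Rankin bound}

Let $G$ be a finite vector space over $\F_2$. Its characters are the
homomorphisms $\chi:G\to\{\pm1\}$, and the Fourier coefficients of a real
function $f$ are $\hat f(\chi)=\E_y f(y)\chi(y)$. Call $f$ \emph{integral} if
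all of them are integers. Composing an integral function with an affine map
gives an integral function.

Put $D_hf(y)=f(y+h)-f(y)$. A \emph{$k$-th difference} of $f$ on an affine
subspace $A$ is a number $D_{h_1}\cdots D_{h_k}f(y)$, where $y\in A$ and the
$h_i$ lie in the direction space of $A$. The operators $D_h$ commute, and
\begin{equation}\label{eq:D}
D_{h+h'}=D_h+D_{h'}+D_hD_{h'},\qquad D_hD_h=-2D_h.
\end{equation}
Since $D_h\chi$ is $0$ or $-2\chi$, we have the following.

\begin{fact}\label{fact:div}
Every $k$-th difference of an integral function is divisible by $2^k$.
\end{fact}

Now let $C$ be a linear almost-balanced code of length $n$, distance $d$ and
size $N$. For $y\in C$ define
\[ W(y)=\sum_{i=1}^n(-1)^{y_i},\qquad e(y)=\Delta-|W(y)|. \]
Then $W(0)=n$, and for $y\ne0$ we have $0\le e(y)\le\Delta$ and
\begin{equation}\label{eq:e}
\Delta^2-W(y)^2=e(y)\big(2\Delta-e(y)\big)\ge\Delta\, e(y).
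\end{equation}
The function $W$ is integral. Its coefficient $m_\chi$ counts the coordinates
that define the character $\chi$, so $\sum_\chi m_\chi=n$. Parseval's identity
$\sum_yW(y)^2=N\sum_\chi m_\chi^2$ can be rearranged as follows.

\begin{fact}\label{fact:slack}
The \emph{slack} $\mu=\frac{4d(n-d)}{N}-(n-\Delta^2)$ satisfies
\[ \mu=\frac1N\sum_{y\ne0}\big(\Delta^2-W(y)^2\big)+\sum_\chi m_\chi(m_\chi-1). \]
\end{fact}

All terms on the right are nonnegative, and $\mu\ge0$ is~\eqref{eq:GR} for
linear codes.

\section{Improved bound for linear almost-balanced codes}

This section proves a lower bound on the slack.

\begin{thm}\label{thm:main}
There is an absolute constant $\Delta_0$ with the following property. Let
$\Delta=n-2d\ge\Delta_0$, let $q\le(\log\Delta)^{1/10}$ be a power of two, and
let $r\in\{0,\dots,q-1\}$ be the remainder of $\Delta$ modulo $q$. Then
\[ L(n,d)\le\frac{4d(n-d)}{n-\Delta^2+r\Delta}, \]
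provided that the denominator is positive.
\end{thm}

If the slack is small, then $W$ is usually close to $\Delta$ or to $-\Delta$.
We will find a large affine subspace on which $W$ is constant modulo $2q$. Both
signs still occur there, which forces $2\Delta$ to be close to a multiple of
$2q$. The subspace comes from the next statement.

\begin{prop}\label{prop:structure}
Let $A_0$ be a finite affine space over $\F_2$, and let $V:A_0\to\Z$ have all
its $k$-th differences divisible by $2^k$, for every $k\ge1$. Let $\Delta\ge0$
be an integer, and let $\varphi$ be a function with
$\varphi\ge\big||V|-\Delta\big|$ and $\E_{A_0}\varphi\le\kappa$, where
$\kappa\ge1$. For an integer $j\ge1$ put $P=2^{7.5j}\kappa^2$. Then there is an
affine subspace $A\subseteq A_0$ of codimension at most $7j^2P\log(2P)$ such
that $V$ is constant modulo $2^j$ on $A$ and $\E_A\varphi\le\kappa$.
\end{prop}

For fixed $j\ge3$, the dependence on $\kappa$ is optimal up to the logarithm.
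Indeed, take $V(y)=\sum_{i\le p}(-1)^{y_i}$ on $\F_2^p$, with $\Delta=0$,
$\varphi=|V|$ and $\kappa=\sqrt p$. Here
$D_hD_{h'}V\equiv4\langle h,h'\rangle\pmod 8$. So the direction space of $A$ is
self-orthogonal and has codimension at least $\kappa^2/2$.

The proposition rests on two lemmas, which we state now and prove after it. The
first is an anti-concentration inequality of Littlewood-Offord
type~\cite{Erdos}.

\begin{lem}\label{lem:LO}
Let $F$ be an integer-valued function on a finite affine space over $\F_2$.
Suppose that for every $s\ge3$, all $s$-th differences of $F$ are divisible by a
power of two greater than $s/2$. Then $(h,h')\mapsto D_hD_{h'}F\bmod2$ is an
alternating bilinear form. If its rank is $2p$, then for every integer $c$,
\[ \Pr_y[F(y)=c]\le\sqrt{2/(p+1)}. \]
\end{lem}

\begin{lem}\label{lem:slices}
Let $T$ be a symmetric $(t+2)$-linear form on a finite $\F_2$-vector space,
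$t\ge0$. Suppose that every bilinear form $T(h_1,\dots,h_t,\cdot,\cdot)$ has
rank at most $R$, where $R\ge1$. Then $T$ vanishes identically on a subspace of
codimension at most $2^tR\log(2^{t+1}R)$.
\end{lem}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:structure}]
We start with $A=A_0$ and shrink $A$ in rounds, always keeping
$\E_A\varphi\le\kappa$. Let $\nu_k$ be the least $2$-adic valuation of a $k$-th
difference of $V$ on the current $A$, possibly $\infty$. Then $\nu_k\ge k$, and
no $\nu_k$ decreases when $A$ shrinks. We stop once $\nu_1\ge j$, which says
that $V$ is constant modulo $2^j$.

\smallskip\noindent\textbf{Choice of the order.}
Suppose $\nu_1\le j-1$. Choose $k\ge1$ minimizing $\nu_k-\frac35k$, and write
$\nu=\nu_k$. The minimum exists because $\nu_k\ge k$. We have
$\frac25\nu\le\nu-\frac35k\le j-\frac85$, so
\begin{equation}\label{eq:k}
1\le k\le\nu\le2.5j-4.
\end{equation}
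Minimality also gives
\begin{equation}\label{eq:slope}
\nu_{k+i}\ge\nu+\tfrac35i\qquad\text{for all } i\ge1-k.
\end{equation}
As valuations are integers, $\nu_{k+1}\ge\nu+1$, and $\nu_{k-1}\ge\nu$ if
$k\ge2$. The first of these inequalities shows that
\[ T(h_1,\dots,h_k)=2^{-\nu}D_{h_1}\cdots D_{h_k}V(y)\bmod2 \]
does not depend on $y\in A$. Together with~\eqref{eq:D}, it also shows that $T$
is a symmetric multilinear form on the direction space of $A$.

We claim that $T$ vanishes on a subspace of codimension at most $P\log(2P)$.
For $k=1$ this is clear, so let $k=t+2\ge2$.

\smallskip\noindent\textbf{Bounding the rank.}
Fix directions $h_1,\dots,h_t$ and put $V'=D_{h_1}\cdots D_{h_t}V$. Since
$\nu_{k-1}\ge\nu$, the function $V'$ is constant modulo $2^\nu$ on $A$. Hence
$F=2^{-\nu}(V'-V'(y_0))$ is integer-valued, for any fixed $y_0\in A$.
By~\eqref{eq:slope}, its $s$-th differences have valuation at least
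$\frac35(s-2)$. For $s\ge3$ we have $2^{3(s-2)/5}>s/2$, by induction from
$2^{3/5}>3/2$. So Lemma~\ref{lem:LO} applies to $F$, and its bilinear form is
$T(h_1,\dots,h_t,\cdot,\cdot)$.

On the other hand, $V'$ takes some value often. Every value $V(y)$ is within
$\varphi(y)$ of $\pm\Delta$. Therefore $V'=\ell\Delta+\eta$, where $\ell(y)$ is
a sum of $2^t$ signs and $\E_A|\eta|\le2^t\kappa$. The function $\ell$ takes at
most $2^{t+1}$ values. On at least half of $A$ we have
$|\eta|\le2^{t+1}\kappa$. Given $\ell$, the residue of $\eta$ modulo $2^\nu$ is
fixed, and $\nu\ge t+2$. So on this half at most $\kappa+1\le2\kappa$ values of
$\eta$ are possible for each $\ell$. Thus $V'$, and with it $F$, takes some
value with probability at least $1/(2^{t+3}\kappa)$.

Lemma~\ref{lem:LO} now bounds the rank of $T(h_1,\dots,h_t,\cdot,\cdot)$ by
$R=2^{2t+8}\kappa^2$. By~\eqref{eq:k} we have $t\le2.5j-6$, so $2^tR\le P$. The
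claim follows from Lemma~\ref{lem:slices}.

\smallskip\noindent\textbf{Passing to a coset.}
Partition $A$ into cosets of the subspace just found, and replace $A$ by a coset
on which the mean of $\varphi$ is at most $\kappa$. All $k$-th differences on
this coset are divisible by $2^{\nu+1}$. So the pair $(k,\nu)$ cannot occur in a
later round. By~\eqref{eq:k}, there are at most $(2.5j)^2\le7j^2$ rounds.
\end{IEEEproof}

\smallskip
To prove Lemma~\ref{lem:LO} we bound the dimension of the space of functions on
a level set, in the manner of Smolensky~\cite{Smolensky}. The ballot sets that
appear are familiar from the study of inclusion matrices~\cite{Frankl}.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:LO}]
Third differences are even, so $D_hD_{h'}F\bmod2$ does not depend on the point.
It is bilinear and alternating by~\eqref{eq:D}. Choose a symplectic basis
$h_1,\dots,h_{2p}$ of a nondegenerate subspace, in which $h_{2i-1}$ is paired
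with $h_{2i}$. It suffices to prove the bound on each coset of this subspace,
and we may assume $c=0$. On such a coset, with coordinates $x\in\{0,1\}^{2p}$,
\[ F(x)=\sum_{S\subseteq[2p]}b_Sx_S,\qquad x_S=\prod_{i\in S}x_i, \]
where $b_S$ is an $|S|$-th difference. For $|S|=2$, the coefficient $b_S$ is odd
exactly when $S$ is one of the pairs $\{2i-1,2i\}$. Put $u_i=x_{2i-1}x_{2i}$,
and let $Z$ be the zero set of $F$.

For $x\in\{0,1\}^{2p}$ we have the identity in $\F_2[[z]]$
\[ (1+z)^{F(x)}=\prod_S\Big(1+\big((1+z)^{b_S}-1\big)x_S\Big). \]
Let $G_m\in\F_2[x]$ be the coefficient of $z^m$ on the right. It vanishes on $Z$
for every $m\ge1$. If $2^v$ divides $b_S$, then $z^{2^v}$ divides
$(1+z)^{b_S}-1$. So each term $z^ix_S$ with $i\ge1$ in a factor has $|S|\le2i$.
By the hypothesis, equality holds only for the terms $zu_1,\dots,zu_p$.
Consequently
\[ G_m=E_m(u_1,\dots,u_p)+(\text{terms of degree}<2m), \]
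where $E_m$ is the $m$-th elementary symmetric polynomial.

Let $\mathcal A$ be the quotient of $\F_2[x]$ by all $x_i^2$ and all $E_m(u)$
with $m\ge1$. Each of these generators is homogeneous and agrees on $Z$ with a
polynomial of lower degree. By induction on the degree, any set of monomials
spanning $\mathcal A$ also spans the functions $Z\to\F_2$. Hence
$|Z|\le\dim\mathcal A$.

In $\mathcal A[z]$ we have $\prod_i(1+zu_i)=1$ and $(1+zu_i)^2=1$. So
$\prod_{i\in I}(1+zu_i)=\prod_{i\notin I}(1+zu_i)$ for every $I\subseteq[p]$.
Comparing coefficients of $z^{|I|}$ gives
\begin{equation}\label{eq:rewrite}
u_I=E_{|I|}(u_i:i\notin I).
\end{equation}
Every squarefree monomial has the form $wu_I$ with $I\subseteq J\subseteq[p]$,
where $w$ is a product of one variable from each pair outside $J$. Fix $J$ and
$w$, and note that $wu_i=0$ for $i\notin J$.

Suppose that $I$ contains more than half of some initial segment $J_0$ of $J$.
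Apply~\eqref{eq:rewrite} to $I\cap J_0$. In every surviving term of $wu_I$, the
set $I\cap J_0$ is replaced by a subset of $J\setminus I$ of the same size, and
that subset must contain an index beyond $J_0$. So $wu_I$ is a sum, possibly
empty, of monomials $wu_{I'}$ with $\sum_{i\in I'}2^i>\sum_{i\in I}2^i$.

Repeating this, we need only those $I$ that contain at most half of every
initial segment of $J$. By the ballot theorem their number is
$\binom{|J|}{\lfloor|J|/2\rfloor}\le2^{|J|}/\sqrt{|J|+1}$. There are
$2^{p-|J|}$ choices of $w$. For a uniformly random $J\subseteq[p]$, we obtain
\[ \frac{|Z|}{4^p}\le\E\frac1{\sqrt{|J|+1}}
\le\Big(\E\frac1{|J|+1}\Big)^{1/2}\le\sqrt{\frac2{p+1}}, \]
as required.
\end{IEEEproof}

\smallskip
For $t=1$, Lemma~\ref{lem:slices} is a variant of Flanders' theorem on spaces of
matrices of bounded rank~\cite{Flanders}. Differentiating a rational
parametrization of a kernel is a technique from the study of tensor ranks; see
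Cohen and Moshkovitz~\cite{CM}, and Moshkovitz and Zhu~\cite{MZ} for small
fields. We also use the Schwartz-Zippel lemma with multiplicities~\cite{DKSS}:
for a nonzero polynomial of degree $\rho$ in $p$ variables over a field, and a
finite subset $S$ of that field, the average order of vanishing on $S^p$ is at
most $\rho/|S|$.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:slices}]
Identify the space with $\F_2^p$. Let $X_1,\dots,X_t$ be vectors of
indeterminates, let $M(X)$ be the matrix of $T(X_1,\dots,X_t,\cdot,\cdot)$, and
let $\rho$ be its rank over $\F_2(X)$. We may assume $\rho\ge1$.

First we show $\rho\le2^tR$, which is immediate for $t=0$. Otherwise view a
nonzero $\rho\times\rho$ minor as a polynomial of degree $\rho$ in $X_1$ over
$\F_2(X_2,\dots,X_t)$. At a point where $M$ has rank $\rho'$, this minor
vanishes to order at least $\rho-\rho'$. Taking $S=\F_2$ above, we find
$h_1\in\F_2^p$ whose substitution for $X_1$ leaves rank at least $\rho/2$. Doing
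the same for $X_2,\dots,X_t$ gives $R\ge\rho/2^t$.

Choose $s$ with $\rho<2^s\le2\rho$. The minor has degree at most $\rho$ in each
variable, so it is nonzero at some point $\xi$ with coordinates in $\F_{2^s}$.
Then $U=\F_2^p\cap\ker M(\xi)$ has codimension at most
$s\rho\le\rho\log(2\rho)$. It remains to show that $T$ vanishes on $U$.

Let $\mathcal O$ be the ring of rational functions over $\F_{2^s}$ that are
regular at $\xi$, and let $\mathcal K\subseteq\mathcal O^p$ be the kernel of
$M(X)$. The minor is invertible in $\mathcal O$. By Cramer's rule, every vector
of $\ker M(\xi)$ is therefore the value at $\xi$ of a vector in $\mathcal K$. We
prove by induction on $i=0,\dots,t$ that
\begin{equation}\label{eq:ker}
T(X_{i+1},\dots,X_t,v,w_1,\dots,w_{i+1})=0
\end{equation}
for all $v\in\mathcal O^p$ and $w_1,\dots,w_{i+1}\in\mathcal K$.

\noindent\textbf{Base:} For $i=0$ this is the definition of $\mathcal K$.

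\noindent\textbf{Step:} Assume~\eqref{eq:ker} for some $i<t$, and take
$w_1,\dots,w_{i+2}\in\mathcal K$. Differentiate the identity
$T(X_{i+1},\dots,X_t,w_1,\dots,w_{i+2})=0$ with respect to a coordinate of
$X_{i+1}$. Each term in which some $w_l$ is differentiated vanishes,
by~\eqref{eq:ker} and symmetry. The remaining term is
$T(v,X_{i+2},\dots,X_t,w_1,\dots,w_{i+2})$, where $v$ is the corresponding unit
vector, so it vanishes too. Linearity in $v$ gives~\eqref{eq:ker} for $i+1$.

Evaluating the case $i=t$ at $\xi$ shows that $T$ vanishes on $U$.
\end{IEEEproof}

\smallskip
We can now return to codes.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
We must show that every linear almost-balanced code $C$ with these parameters
has $\mu\ge r\Delta$. Suppose $\mu<r\Delta$, so that $r\ge1$. By
Fact~\ref{fact:slack}, $m_\chi\le1+\sqrt{r\Delta}$ for all $\chi$. These $N$
numbers sum to $n\ge\Delta$, so $N\ge11$ if $\Delta_0$ is large.

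For $y\ne0$ put $\varphi(y)=(\Delta^2-W(y)^2)/\Delta$. Then $\varphi\ge e$
by~\eqref{eq:e}, and the mean of $\varphi$ over $C\setminus\{0\}$ is at most
$\frac N{N-1}\cdot\frac\mu\Delta\le1.1r$. By averaging, the same bound holds on
some affine hyperplane $A_0$ of $C$ that misses $0$.

Apply Proposition~\ref{prop:structure} to $W$ on $A_0$, with $2^j=2q$ and
$\kappa=1.1r$. This is allowed by Fact~\ref{fact:div}. We get an affine subspace
$A\not\ni0$ on which $W$ is constant modulo $2q$ and $\E_A\varphi\le1.1r$. Its
codimension in $C$ is
\[ c=O\big(q^{9.5}\log^3(2q)\big)=o(\log\Delta). \]
Only $2^c$ characters have nonzero mean on $A$, so
\[ |\E_AW|\le2^c\big(1+\sqrt{r\Delta}\big)=\Delta^{1/2+o(1)}. \]
Write $W=\sigma\cdot(\Delta-e)$ on $A$, with $\sigma(y)\in\{\pm1\}$. Then
$\Delta|\E_A\sigma|\le|\E_AW|+1.1r$. For large $\Delta_0$, each sign therefore
occurs on at least a $0.45$ fraction of $A$.

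Let $y_+$ and $y_-$ minimize $\varphi$ among the points of $A$ with sign $+1$
and $-1$, respectively. Then
$\varphi(y_+)+\varphi(y_-)\le1.1r/0.45<2.5r$. In particular
$e(y_\pm)\le\Delta/2$, so~\eqref{eq:e} gives
$\varphi(y_\pm)\ge\frac32e(y_\pm)$. It follows that
\[ 0\le e(y_+)+e(y_-)<2r. \]
But $W(y_+)\equiv W(y_-)\pmod{2q}$, which means
\[ e(y_+)+e(y_-)\equiv2\Delta\equiv2r\pmod{2q}. \]
Since $2r<2q$, this is a contradiction.
\end{IEEEproof}

\section{Gap to the LP bound for almost all lengths}

We now apply Theorem~\ref{thm:main} near $\Delta=\sqrt n$, where the term
$r\Delta$ usually dominates the denominator. Put $\tau=(\log n)^{1/11}$.

\begin{thm}\label{thm:most}
There is a set $\mathcal N$ of positive integers of natural density $1$ such
that, for all $n\in\mathcal N$ and all $d$ with
$\frac{n-\sqrt n}2-\tau\le d\le \frac n2$,
\[ L(n,d)\le n^{3/2}/\tau. \]
\end{thm}

\begin{IEEEproof}
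Let $n\in[X,2X)$ with $X$ a large power of two. Let $q$ be the largest power of
two not exceeding $(\frac12\log X)^{1/10}$. Since $L(n,d)$ is non-increasing in
$d$, it suffices to treat the case where $\Delta$ is the least integer with
$\Delta\ge\sqrt n+2\tau$ and $\Delta\equiv n\pmod2$. Then
$\Delta\le\sqrt n+4\tau$, so $\Delta^2-n\le8\tau\Delta$. If
$\Delta\bmod q\ge9\tau$, Theorem~\ref{thm:main} gives
$L(n,d)\le n^2/(\tau\Delta)\le n^{3/2}/\tau$.

Otherwise $\sqrt n$ is within $9\tau$ of a multiple of $q$. This happens for a
fraction $O(\tau/q)=o(1)$ of the integers in $[X,2X)$.
\end{IEEEproof}

\smallskip
For the comparison with the LP, recall that $B_{LP}(n,d)$ is the maximum of
$\sum_ia_i$ over $a_0,\dots,a_n\ge0$ such that $a_0=1$, $a_i=0$ for all other
$i\notin[d,n-d]$, and
\begin{equation}\label{eq:LP}
\sum_{i=0}^na_iK_s(i)\ge0,\qquad s=0,\dots,n.
\end{equation}
Here $K_s(i)=\sum_l(-1)^l\binom il\binom{n-i}{s-l}$ is the Krawtchouk
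polynomial. Its standard properties can be found in~\cite[Ch.~5]{MS}.

\begin{lem}\label{lem:LP}
Let $n$ be even, and let $d_0$ be the largest even integer with
$d_0\le\frac{n-\sqrt n}2$. Then $B_{LP}(n,d_0)=\Omega(n^2)$.
\end{lem}

\begin{IEEEproof}
Let $n$ be large. Since $K_2(i)=\frac12((n-2i)^2-n)$, there is
$\theta\in[0,1]$ with $\theta K_2(d_0)+(1-\theta)K_2(d_0+2)=0$. Set $a_0=1$,
\[ a_{d_0}=a_{n-d_0}=\theta M,\quad a_{d_0+2}=a_{n-d_0-2}=(1-\theta)M, \]
and let all other $a_i$ be zero. As $K_s(n-i)=(-1)^sK_s(i)$, the
constraint~\eqref{eq:LP} holds for odd $s$. It also holds for $s=0,2$. As
$K_{n-s}(i)=K_s(i)$ for even $i$, only $4\le s\le n/2$ remains. For these $s$
and $i\in\{d_0,d_0+2\}$ we show that
\begin{equation}\label{eq:K}
|K_s(i)|=O(n^{-2})\tbinom ns
\end{equation}
uniformly. Since $K_s(0)=\binom ns$, we may then take $M$ to be a small constant
times $n^2$.

We have $|n-2i|=O(\sqrt n)$. So the recurrence
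$(s+1)K_{s+1}=(n-2i)K_s-(n-s+1)K_{s-1}$ gives $K_4(i)=O(n^2)$, which
is~\eqref{eq:K} for $s=4$. For $s\ge5$, orthogonality gives
$2^{-n}\binom niK_s(i)^2\le\binom ns$, and $2^{-n}\binom ni=\Omega(n^{-1/2})$.
Hence $K_s(i)^2/\binom ns^2=O(n^{1/2})/\binom n5=O(n^{-4})$.
\end{IEEEproof}

\begin{cor}\label{cor:gap}
Let $n\in\mathcal N$ be even, let $d_0$ be as above, and let $d_1$ be the least
even integer with $d_1\ge\frac{n-\sqrt n}2+1$. Then, as $n\to\infty$,
\[ \frac{B_{LP}(n,d_1)}{L(n,d_1)}=\Omega(\tau),\qquad
\frac{B_{LP}(n,d_0)}{L(n,d_0)}=\Omega(\tau\sqrt n). \]
\end{cor}

\begin{IEEEproof}
We have $n-(n-2d_1)^2\le12\sqrt n$, so $B_{LP}(n,d_1)=\Omega(n^{3/2})$
by~\cite[Theorem~1]{GR}. Combine this and Lemma~\ref{lem:LP} with
Theorem~\ref{thm:most}.
\end{IEEEproof}

\section{Upper bound for all lengths}

Theorem~\ref{thm:main} gives no gain when $\Delta$ is divisible by a large power
of two. The next bound has no exceptional parameters.

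\begin{thm}\label{thm:all}
If $\frac{n-\sqrt n}2\le d\le\frac n2$, then $L(n,d)\le6n^{7/4}$.
\end{thm}

By the Kasami codes, the exponent cannot be lowered below $3/2$. We do not know
whether $3/2$ is the truth.

Write $\Delta=2^au$ with $u$ odd. The proof shows that a larger code would force
both $2^a$ and $u$ to be small. The bound on $2^a$ uses the following lemma, an
averaged form of the integrality argument of Nyberg~\cite{Nyberg}.

\begin{lem}\label{lem:round}
Let $V$ be an integral function on a space of size $N\ge2^j$, where $j\ge1$.
Write $\|x\|$ for the distance from $x$ to $2^j\Z$. If $\sum_y\|V(y)\|<N/2$,
then all values of $V$ are divisible by $2^j$.
\end{lem}

\begin{IEEEproof}
Suppose $\|V(y_0)\|\ge1$, and let $A$ be an affine subspace with $2^j$ points
that contains $y_0$. Identify $A$ with $\F_2^j$. Any function on $A$ with values
in $2^j\Z$ is integral. So replacing each value of $V$ on $A$ by a residue of
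least absolute value gives a nonzero integral function. One of its Fourier
coefficients has absolute value at least $1$, whence
$\sum_{y\in A}\|V(y)\|\ge2^j$. The point $y_0$ contributes at most $2^{j-1}$, so
the mean over the other points of $A$ exceeds $1/2$. Averaging over $A$ gives
$\sum_y\|V(y)\|>1+(N-1)/2$, a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:all}]
Suppose that $C$ has size $N>6n^{7/4}$, so that $n\ge2$. Put
$\lambda=n^2/N<n^{1/4}/6$ and $b=n-\Delta^2\ge0$. Fact~\ref{fact:slack}
and~\eqref{eq:e} give
\begin{equation}\label{eq:budget}
b+\frac\Delta N\sum_{y\ne0}e(y)+\sum_\chi m_\chi(m_\chi-1)\le\lambda.
\end{equation}
The function $W^2-n=2\sum_{i<l}(-1)^{y_i+y_l}$ has nonnegative mean and a
Fourier coefficient at least $2$. It is positive only at $0$. Hence
$2\le\E|W^2-n|\le2(n^2-n)/N$, and $\lambda>1$. Also $b\le\lambda<n/2$, so
\begin{equation}\label{eq:sizes}
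25\lambda^2<\sqrt{n/2}<\Delta\le\sqrt n<N/6.
\end{equation}

\smallskip\noindent\textbf{The even part of $\Delta$.}
Apply Lemma~\ref{lem:round} to $V=W-\Delta$ with $j=a+1$. For $y\ne0$, the value
$V(y)$ is within $e(y)$ of $0$ or of $-2\Delta$. By~\eqref{eq:budget}
and~\eqref{eq:sizes},
\[ \sum_y\|V(y)\|\le\Delta+\frac{\lambda N}\Delta<\frac N6+\frac N{25}<\frac N2. \]
Therefore
\begin{equation}\label{eq:cong}
W(y)\equiv2^a\pmod{2^{a+1}}\qquad\text{for all }y\in C.
\end{equation}
If $a\ge1$, then $W(0)=\Delta^2+b$ gives $b\equiv2^a\pmod{2^{a+1}}$, so
$2^a\le b\le\lambda$. For $a=0$ we have $2^a\le\lambda$ as well.
By~\eqref{eq:sizes}, $u>25\lambda$.

\smallskip\noindent\textbf{The odd part of $\Delta$.}
Call $y$ \emph{bad} if $y=0$ or $e(y)>0$. By~\eqref{eq:cong}, a nonzero bad word
has $e(y)\ge2^{a+1}$. So by~\eqref{eq:budget}, the fraction of bad words is at
most $\frac1N+\frac\lambda{2u}4^{-a}$.

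Let $\psi:\F_2^{2a+4}\to C$ be a uniformly random affine map, and let
$H=16\cdot4^a$ be the size of its domain. The probability that its image
contains a bad word is at most
\[ \frac{16\lambda^2}N+\frac{8\lambda}u<\frac16+\frac8{25}<\frac12. \]

Define $f(0)=0$ and $f(y)=W(y)/\Delta$ for $y\ne0$, so that $|f|\le1$. Put
$g=f\circ\psi$, and consider
\[ Q(g)=\sum_\chi\hat g(\chi)^4=\E\,g(x_1)g(x_2)g(x_3)g(x_1+x_2+x_3). \]
If the image of $\psi$ has no bad word, then $g$ is $\pm1$-valued and $\Delta g$
is integral. Thus $H\hat g(\chi)$ and $\Delta\hat g(\chi)$ are both integers. As
$\gcd(H,\Delta)=2^a$, each $\hat g(\chi)$ is a multiple of $2^{-a}$. Since
$\sum_\chi\hat g(\chi)^2=1$, we get $Q(g)\ge4^{-a}$. It follows that
\begin{equation}\label{eq:lower}
\E_\psi Q(g)\ge\tfrac12\cdot4^{-a}.
\end{equation}

On the other hand, $\hat f(\chi)=(m_\chi-n/N)/\Delta$. Here $n/N<1$, and
$m_\chi\le\lambda+1\le2\lambda$ by~\eqref{eq:budget}. So
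$|\hat f(\chi)|\le2\lambda/\Delta<2^{-a}/12$, and $Q(f)\le4^{-a}/144$. Three
distinct points of $\F_2^{2a+4}$ are affinely independent, so $\psi$ sends them
to independent uniform words. Three random points fail to be distinct with
probability at most $3/H$. Hence
\[ \E_\psi Q(g)\le Q(f)+\frac3H\le\Big(\frac1{144}+\frac3{16}\Big)4^{-a}, \]
which contradicts~\eqref{eq:lower}.
\end{IEEEproof}

\end{document}
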